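# A SHORT CONVERGENCE PROOF FOR ISOTONIC REGRESSION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra and Robertson showed that their scheme of alternating row and column smoothings converges to the least squares isotonic regression of any finite table with positive weights. Here the theorem is deduced from one new inequality: from the second smoothing on, the error in each cell is at most the total absolute change between the last two tables. The proof uses only the first order condition for a nearest point. It needs no subsequences, no duality and no bound on the increments.

AMS Classification Numbers: Primary 62G08; Secondary 65K05, 90C25.

Key Words and Phrases: Isotonic regression, Dykstra's algorithm, projections, error bound, stopping rule.

## 1. INTRODUCTION.

Isotonic regression on one independent variable is quickly computed by pooling adjacent violators (cf. Barlow, Bartholomew, Bremner and Brunk (1972)). For a table that is to be nondecreasing in two variables, Dykstra and Robertson (1981, 1982) proposed smoothing rows and columns in turn, each time first removing the increments last made in the same direction. Theorem 3.1 of their report states that the smoothed tables converge to the least squares solution. Their proof shows that the increments are bounded and that their successive differences tend to zero, both by contradiction. It then identifies the limit of a subsequence and finally returns to the full sequence.

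The method was extended to convex cones by Dykstra (1983) and to closed convex sets in Hilbert space by Boyle and Dykstra (1986). There the increments may be unbounded, and a lemma on square summable sequences selects a subsequence along which they do no harm. Han (1988), Gaffke and Mathar (1989) and Tseng (1993) treated the method as coordinate ascent for a dual problem.

The shortest earlier route known to us starts from a solution of that dual problem, that is, from row and column increments which the algorithm leaves fixed. Firm nonexpansiveness of projections then yields a telescoping sum (cf. Bauschke and Combettes (2008) and Combettes, Dũng and Vũ (2010)). The telescoping takes only a few lines, but the fixed increments must first be shown to exist. For general cones they need not. Producing them is the bulk of the original proof, and the later treatments obtain them from a duality theorem or assume them.

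The proof below avoids that question, and also avoids limit points. A standard calculation shows that consecutive tables come together. A single test function then shows that two consecutive tables which are close to each other are close to the solution. The resulting error bound is computable and does not involve the weights. The argument uses the order structure of the problem, and makes no claim about arbitrary convex sets.

Several ingredients are borrowed. The first calculation is a form of the one in Dykstra (1983) and Boyle and Dykstra (1986). Combining such a calculation with an error bound is the plan by which Luo and Tseng (1993) obtain rates of convergence. The exchange property (2.2) is a device from the theory of completely accretive operators of Bénilan and Crandall (1991). The closest estimate we know is that of Ene, Nguyen and Végh (2017), who use augmenting paths to bound the error of the dual variables in submodular minimization by an $\ell_1$ norm. We have not seen the inequality (3.3), or the test function that proves it, elsewhere.

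Section 2 verifies the two elementary facts that are needed. Section 3 gives the algorithm and the proof, and Section 4 draws some consequences.

## 2. SOME PRELIMINARIES.

A *table* is a real function on the set of cells $\Omega=\{1,\dots,a\}\times\{1,\dots,b\}$. Given weights $w(p)>0$, put

$$(F,H)=\sum_{p\in\Omega}F(p)H(p)w(p),\qquad \|F\|^2=(F,F).$$

Let $K_r$ consist of the tables $F(i,j)$ that are nondecreasing in $i$ (along rows), and $K_c$ of those nondecreasing in $j$ (along columns). Both are closed convex cones. The isotonic regression $G^*$ of a table $G$ is its projection onto $K=K_r\cap K_c$, that is, the point of $K$ nearest to $G$.

First, if $X$ is the projection of $Z$ onto a closed convex set $L$, then

$$(X-Z,V)\ge 0\quad\text{whenever}\quad X+V\in L. \tag{2.1}$$

This holds because $\|X+tV-Z\|^2$, $0\le t\le1$, is smallest at $t=0$.

Second, let $L$ be $K_r$ or $K_c$, and let $\varphi$ be a real function such that $\varphi(s)$ and $s-\varphi(s)$ are both nondecreasing. Applying $\varphi$ cell by cell, we have

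$$X,Y\in L\quad\text{implies}\quad X-\varphi(X-Y)\in L\ \text{ and }\ Y+\varphi(X-Y)\in L. \tag{2.2}$$

This holds because $x-\varphi(x-y)$ and $y+\varphi(x-y)$ are nondecreasing in each of the real variables $x$ and $y$.

## 3. THE ALGORITHM.

We number the smoothings consecutively, writing $K_k=K_r$ for odd $k$ and $K_k=K_c$ for even $k$.

1. Start with $X_0=G$ and increments $D_{-1}=D_0=0$.

2. For $k=1,2,\dots$, let $X_k$ be the projection of $G+D_{k-1}$ onto $K_k$, and record the increment $D_k=X_k-(G+D_{k-1})$.

In the notation of Dykstra and Robertson, $X_{2n-1}=\hat G^{(n)}$, $X_{2n}=\tilde G^{(n)}$, $D_{2n-1}=R^{(n)}$ and $D_{2n}=C^{(n)}$. By construction and by (2.1),

$$X_k=G+D_{k-1}+D_k\qquad(k\ge0), \tag{3.1}$$

$$(D_k,V)\ge0\quad\text{whenever}\quad X_k+V\in K_k\qquad(k\ge1). \tag{3.2}$$

**Theorem 3.1.** *For every table $G$ and all positive weights, $X_k\to G^*$. Equivalently, $\hat G^{(n)}\to G^*$ and $\tilde G^{(n)}\to G^*$. Moreover, for $k\ge2$,*

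$$\max_{p\in\Omega}|X_k(p)-G^*(p)|\ \le\ \sum_{p\in\Omega}|X_k(p)-X_{k-1}(p)|. \tag{3.3}$$

**Proof.** We begin by showing that $X_k-X_{k-1}\to0$. By (3.2), $(D_k,X_k)\le0$, since $0\in K_k$. Also $(D_{k-2},X_k)\ge0$, since $D_{k-2}=0$ for $k=1,2$ and $X_{k-2}+X_k\in K_{k-2}$ for $k\ge3$. Hence $(X_{k-1}-X_k,X_k)=(D_{k-2}-D_k,X_k)\ge0$, which is to say that

$$\|X_k-X_{k-1}\|^2\le\|X_{k-1}\|^2-\|X_k\|^2. \tag{3.4}$$

The right side telescopes, so $X_k-X_{k-1}\to0$. It therefore suffices to prove (3.3).

Fix $k\ge2$ and write $E_l=X_l-G^*$. Let $J\subset\mathbb R$ be the union, over all cells $p$, of the closed intervals with endpoints $E_{k-1}(p)$ and $E_k(p)$. The length of $J$ is at most the right side of (3.3). Define

$$\varphi(s)=\int_0^s \mathbf 1\{t\notin J\}\,dt .$$

Since $\varphi$ is constant on each of these intervals, we may put

$$H=\varphi(E_{k-1})=\varphi(E_k).$$

Both $\varphi(s)$ and $s-\varphi(s)$ are nondecreasing, so (2.2), applied to $X_l$ and $G^*$, gives

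$$X_l-H\in K_l\quad\text{and}\quad G^*+H\in K_l\qquad\text{for } l=k-1,\,k.$$

The first membership gives $(D_l,H)\le0$ by (3.2). The second gives $G^*+H\in K$, and so $(G^*-G,H)\ge0$ by (2.1). As $\varphi(s)$ lies between $0$ and $s$, it follows from (3.1) that

$$\|H\|^2\le(E_k,H)=(D_{k-1},H)+(D_k,H)-(G^*-G,H)\le0 .$$

Thus $\varphi(E_k(p))=0$ for every $p$. This means that $J$ covers the segment from $0$ to $E_k(p)$, apart from a set of length zero. So $|E_k(p)|$ is at most the length of $J$, which proves (3.3). ∎

## 4. OTHER POINTS.

Deciding when to stop algorithms of this kind can be delicate (cf. Birgin and Raydan (2005)). Here (3.3) supplies a rule. If $k\ge 2$ and the absolute changes from $X_{k-1}$ to $X_k$ add up to at most $\epsilon$, then every entry of $X_k$ is within $\epsilon$ of its limit.

The constant $1$ in (3.3) is the best that is valid for all weights. Take $a=b=2$, list the cells as $(1,1),(2,1),(1,2),(2,2)$, and let $G=(2,0,0,2)$ and $w=(1,1,M,1)$. With $u=1/(M+1)$ and $v=2/(M+2)$,

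$$X_1=(1,1,0,2),\qquad X_2=(u,1,u,2),\qquad G^*=(v,v,v,2).$$

For $k=2$ the right side of (3.3) equals $1$, while the left side equals $1-v$, which tends to $1$ as $M\to\infty$.

The same proof applies to a finite grid in $m\ge2$ variables. Let $K_k$ run cyclically through the $m$ cones of tables that are nondecreasing in one variable. Let $X_k$ be the projection of $G+D_{k-m+1}+\dots+D_{k-1}$ onto $K_k$, and let $D_k$ be the resulting increment, with $D_k=0$ for $k\le0$. Then (3.4) follows with $k-m$ in place of $k-2$. For $k\ge m$, form $J$ from the intervals joining $E_{l-1}(p)$ to $E_l(p)$ for $k-m+2\le l\le k$. The last $m$ errors then have a common image $H$ under $\varphi$, and the argument gives

$$\max_p|X_k(p)-G^*(p)|\le\sum_{l=k-m+2}^{k}\ \sum_p|X_l(p)-X_{l-1}(p)|\longrightarrow0 .$$

Finally, we return to the plane. The original proof also shows that $R^{(n)}$ and $C^{(n)}$ converge, although this is not part of the theorem. It can now be recovered, together with a rate.

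For large $k$ we have $X_k-\tfrac12G^*\in K_k$. Indeed, where $G^*$ is equal at two adjacent cells, subtracting $\tfrac12G^*$ leaves the difference between them unchanged. Where $G^*$ increases strictly, so eventually does $X_k-\tfrac12G^*$, which tends to $\tfrac12G^*$. Taking $V=\pm\tfrac12G^*$ in (3.2) and in (2.1) now gives $(D_k,G^*)=0$ and $(G^*-G,G^*)=0$. Hence, for large $k$, we have $(E_k,G^*)=0$ and $\|X_k\|^2=\|G^*\|^2+\|E_k\|^2$.

Put $A=\big(\sum_p w(p)\big)\big(\sum_p 1/w(p)\big)$. By (3.3), the Cauchy–Schwarz inequality and (3.4),

$$\|E_k\|^2\le A\|X_k-X_{k-1}\|^2\le A\big(\|E_{k-1}\|^2-\|E_k\|^2\big)$$

for all large $k$, so that $\|E_k\|^2\le\frac{A}{A+1}\|E_{k-1}\|^2$. The differences $D_k-D_{k-2}=E_k-E_{k-1}$ are therefore summable, and both sequences of increments converge. Geometric convergence under linear constraints is a known phenomenon (cf. Luo and Tseng (1993) and Deutsch and Hundal (1994)).
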